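# The Exact Approximation Threshold of Risk-Sensitive Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy search for risk-sensitive reinforcement learning usually tunes a Markov policy, one that sees only the current state. For the mean-variance objective, the known finite-sample guarantees for such methods concern stationary points, and exact optimization is NP-hard. This paper determines how close to the global optimum an efficient method can get. The answer covers every Lipschitz criterion of the return distribution. At each fixed horizon, the best additive error achievable in polynomial time equals the *value of memory*: the largest amount by which a history-dependent policy can beat all Markov policies. One algorithm approaches this error for every criterion, and any fixed improvement is NP-hard. For mean-variance with risk weight $\lambda$ and returns in $[0,1]$, the threshold is $\Theta(\min\{\lambda,\lambda^2\})$ at all horizons $H\ge2$, and a model-free method attains this order with risk-neutral sample complexity. In contrast, strict local maxima of the mean-variance objective can lose $\Omega(\min\{1,H\lambda^2\})$.

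## 1 Introduction

A decision maker in finance, medicine or vehicle control cares about the spread of outcomes as well as their average. The classical way to express this in a Markov decision process (MDP) is to penalize or constrain the variance of the return [Sobel, 1982]. Other criteria are also in use: Howard and Matheson [1972] worked with exponential utility, and Tamar et al. [2015] with conditional value at risk (CVaR).

The standard mean-variance algorithms search over Markov policies $\pi_\theta(a|s)$. Tamar et al. [2012] and Prashanth and Ghavamzadeh [2013] proved asymptotic local convergence. Liu et al. [2018] gave a block coordinate ascent method, MVP, with a finite-sample bound on the gradient norm. None of these results compares the returned policy with the best one. Mannor and Tsitsiklis [2011] showed that the exact variance-constrained problem is strongly NP-hard for Markov policies, but did not determine how well it can be approximated. Global guarantees are known for a larger class of policies, which also track the accumulated reward [Mannor and Tsitsiklis, 2011; Wang et al., 2025; Chávez and Li, 2026].

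We determine what efficient search over Markov policies can guarantee. The contributions are as follows.

**1)** For every Lipschitz criterion and fixed horizon, we give a polynomial-time algorithm whose error is at most the value of memory plus an arbitrarily small constant.

**2)** We prove that any smaller constant error is NP-hard. The reduction equips an MDP with a memory device that a Markov policy can operate only if it encodes a solution to an NP-hard problem.

**3)** For mean-variance, we find the threshold up to an absolute constant at all horizons and give a finite-sample global guarantee of that order. We also determine the worst-case quality of the stationary points sought by MVP. They can miss the threshold by a factor proportional to the horizon.

Section 2 fixes the model and recalls the one hardness result that we use. Section 3 presents the algorithm. Section 4 proves that its guarantee is optimal and then treats mean-variance. Section 5 applies the results to variance constraints, CVaR and expected utility. The longer proofs are in the Appendix.

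## 2 Backgrounds

This section introduces the decision model and the relevant work on hardness of approximation.

### 2.1 Risk-Sensitive Reinforcement Learning

An MDP $\mathcal M$ of horizon $H$ has finite layers of states $\mathcal S_1,\dots,\mathcal S_H$ and a terminal layer $\mathcal S_{H+1}=\{s^*\}$. The first state is drawn from a distribution $P_0$ on $\mathcal S_1$. At $s\in\mathcal S_h$, the agent picks $a$ from a finite set $\mathcal A(s)$. The reward and next state $(r,s')$, with $s'\in\mathcal S_{h+1}$, are drawn from a finitely supported kernel $P(\cdot|s,a)$.

Rewards are nonnegative and are scaled so that the return $R=\sum_h r_h$ is at most $1$ on every possible trajectory. As an input to an algorithm, an MDP is an explicit table of rational numbers. Parameters such as $\lambda$ are also rational.

A general *policy* may randomize and use the whole history. A *Markov policy* $\pi(a|s)$ may randomize but uses only the current state. The state determines the time, so these are the stationary policies of the first-passage model in Liu et al. [2018].

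A *criterion* $\rho$ assigns a real number to each probability law on $[0,1]$. We write $\rho(\pi)$ for its value at the return law of $\pi$, adding the MDP as a subscript when needed.

**Assumption 1 (Lipschitz Criterion).** There is $L>0$ such that $|\rho(\mu)-\rho(\mu')|\le L\,W_1(\mu,\mu')$ for all laws $\mu,\mu'$.

Here $W_1$ is the Wasserstein distance. On $[0,1]$ it is at most the total variation distance $d_{\rm TV}$. No convexity or monotonicity is assumed. The main example is

$$J_\lambda(\pi)=\mathbb E_\pi[R]-\lambda\,\mathrm{Var}_\pi(R)=\max_{y\in[0,1]}\mathbb E_\pi\big[R-\lambda(R-y)^2\big],\qquad\lambda>0. \tag{1}$$

Up to a change of variables, the second form is the one used by MVP. It shows that $J_\lambda$ is convex in the return law and $(1+2\lambda)$-Lipschitz.

For expected return, Markov policies are optimal, and policy gradient has global guarantees under coverage conditions [Agarwal et al., 2021]. For risk-sensitive criteria, optimal decisions generally depend on the reward already collected [Bäuerle and Ott, 2011; Xia and Yu, 2025]. Marthe et al. [2023] showed that a natural form of dynamic programming optimizes essentially only affine and exponential utilities. The lower bounds below apply to all efficient algorithms.

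### 2.2 Hardness of Approximation

A Label Cover instance is a bipartite multigraph $(U,V,E)$ with a map $\phi_e:\Sigma_U\to\Sigma_V$ on each edge. Labelings $A:U\to\Sigma_U$ and $B:V\to\Sigma_V$ satisfy $e=(u,v)$ if $\phi_e(A(u))=B(v)$. The *value* of the instance is the largest fraction of edges that can be satisfied.

**Fact 1** [Arora et al., 1998; Raz, 1998]. *For every $\delta>0$ there are finite alphabets $\Sigma_U,\Sigma_V$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$.*

The closest result in form to ours is that of Raghavendra [2008]. Under the Unique Games Conjecture, the integrality gap of one semidefinite relaxation is the approximation threshold of every constraint satisfaction problem. Raghavendra and Steurer [2009] round that relaxation by folding the instance to bounded size, and we borrow this idea. In our setting, the relaxation is to give the policy memory, and the hardness needs only $\mathrm P\ne\mathrm{NP}$.

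Among related decision models, Lusena et al. [2001] proved inapproximability for partially observed MDPs. Berker et al. [2025] studied the value of recall in games, an analogue of the quantity defined next.

## 3 Algorithm Design

We first define the approximation problem. We then relax it by adding memory and show how to round the relaxed solution.

### 3.1 Problem Formulation

Let $\rho^{\rm all}(\mathcal M)$ and $\rho^{\rm Mar}(\mathcal M)$ be the maxima of $\rho$ over all policies and over Markov policies. Both exist by compactness. An algorithm has *error $\beta$* if, on every input, it returns a Markov policy $\pi$ with

$$\rho(\pi)\ge\rho^{\rm Mar}(\mathcal M)-\beta .$$

The *value of memory* is

$$\Gamma_H(\rho)=\sup_{\mathcal M}\big(\rho^{\rm all}(\mathcal M)-\rho^{\rm Mar}(\mathcal M)\big),\qquad \Gamma(\rho)=\sup_H\Gamma_H(\rho),$$

where $\mathcal M$ ranges over rational MDPs of horizon $H$. Padding with idle steps shows that $\Gamma_H$ is nondecreasing in $H$.

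Error is measured against the best *Markov* policy, so exhaustive search makes it arbitrarily small. The definition of $\Gamma_H$ involves no computation. Nevertheless, $\Gamma_H$ turns out to be exactly the error forced by polynomial running time.

### 3.2 Reward-Aware Reformulation

For an integer $K\ge1$, let $\mathcal W=\{0,1/K,\dots,1\}$, and let $\mathcal M_K$ be $\mathcal M$ with every reward rounded down to a multiple of $1/K$. A *reward-aware* policy $\pi(a|s,w)$ of $\mathcal M_K$ also sees the accumulated reward $w\in\mathcal W$. The following lemma adapts the standard linear programming treatment of these policies [Mannor and Tsitsiklis, 2011].

**Lemma 1.** *(a) Under any policy of $\mathcal M$, the law of the sum of rounded rewards is the return law of a reward-aware policy of $\mathcal M_K$.*

*(b) Fix $\rho$ and a rational $\eta>0$, and let $K=\lceil H/\eta\rceil$. In time polynomial in the size of $\mathcal M$, one can compute a reward-aware policy $\pi^*$ and a number $z$ such that*

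$$\rho_{\mathcal M_K}(\pi^*)\ge\rho^{\rm all}(\mathcal M)-5L\eta,\qquad |z-\rho^{\rm all}(\mathcal M)|\le3L\eta .$$

### 3.3 Folded Policy Search

The relaxed solution supplies a common list of actions at all states: action $w$ means "act as $\pi^*$ would after collecting $w$". We merge states at which these actions have similar effects, as in approximate model reduction [Dean et al., 1997].

For a distribution $p$ on $N$ outcomes, define $\mathrm{Round}(p)$ as follows. Round each probability down to a multiple of $1/\lceil (H+1)N/\eta\rceil$, and give the leftover mass to one outcome in the support of $p$. This adds nothing to the support and changes $p$ by at most $\eta/(H+1)$ in total variation.

> **Algorithm 1: Folded Policy Search**
>
> **Input:** An MDP $\mathcal M$ and an accuracy $\eta$.
>
> 1. Compute $K$ and $\pi^*$ by Lemma 1. Set $\mathrm{type}(s^*)=s^*$.
> 2. For $h=H,\dots,1$ and each $s\in\mathcal S_h$:
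>    - For $w\in\mathcal W$, let $p_{s,w}$ be the law of $(r,\mathrm{type}(s'))$ in $\mathcal M_K$ when $a\sim\pi^*(\cdot|s,w)$.
>    - Let $\mathrm{type}(s)$ be the table $(\mathrm{Round}(p_{s,w}))_{w\in\mathcal W}$.
> 3. Form the MDP $\widehat{\mathcal M}$ whose states are the types in each layer, whose actions are $\mathcal W$, and whose kernels are these tables. Its initial distribution is the rounded law of $\mathrm{type}(s_1)$.
> 4. By exhaustive search, find a Markov policy $\hat\pi$ of $\widehat{\mathcal M}$ within $L\eta$ of $\rho^{\rm Mar}(\widehat{\mathcal M})$.
>
> **Output:** $\pi(a|s)=\sum_{w}\hat\pi(w|\mathrm{type}(s))\,\pi^*(a|s,w)$.

**Theorem 1 (Global Guarantee).** *For fixed $\rho$, $H$ and $\eta$, Algorithm 1 runs in polynomial time and returns a Markov policy with*

$$\rho(\pi)\ge\rho^{\rm all}(\mathcal M)-\Gamma_H(\rho)-9L\eta .$$

The proofs are in Appendix A. The cost of step 4 is bounded independently of $\mathcal M$, but the bound is a tower of exponentials of height $O(H)$. Algorithm 1 therefore serves to locate the threshold. A practical method for mean-variance appears in Section 4.2.

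## 4 Approximability Analysis

Section 4.1 shows that Theorem 1 is optimal for every criterion. Section 4.2 evaluates the threshold for mean-variance and compares it with the quality of stationary points.

### 4.1 Approximability of General Risk Criteria

Fix a Label Cover instance, integers $t,k\ge2$, and a finite set $\mathcal A$. Consider the following *locked channel*.

- The sender is shown $\mathbf u=(u_1,\dots,u_t)$, the left endpoints of $t$ independent uniform edges.
- The sender chooses, possibly at random, an action $a\in\mathcal A$, labels $\ell_1,\dots,\ell_t\in\Sigma_U$, and a message $j\in\mathbb Z_k$.
- The channel draws a uniform index $i$, a uniform edge $e=(u_i,v)$ at $u_i$, and a uniform function $g:\Sigma_V\to\mathbb Z_k$. It outputs

$$o=(v,g,c),\qquad c=g(\phi_e(\ell_i))+j. \tag{2}$$

Suppose labelings $A,B$ satisfy every edge. The sender can then use $\ell_i=A(u_i)$, and the receiver recovers $j=c-g(B(v))$.

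When the value is small, the output is nearly pure noise. Let $\nu$ be the law of a triple $(v,g,c)$ with independent components, where $v$ is the right endpoint of a uniform edge and $g,c$ are uniform.

**Lemma 2.** *If the instance has value at most $\delta$, then for every sender,*

$$d_{\rm TV}\big(\mathrm{law}(a,o),\ \mathrm{law}(a)\otimes\nu\big)\le|\mathcal A|\big(t^{-1/2}+k\sqrt\delta\big).$$

The use of $g$ follows the leftover hash lemma [Impagliazzo et al., 1989]. Showing $t$ vertices prevents the sender from signaling through a correlation between $a$ and $v$. A similar device appears in fortification [Moshkovitz, 2014].

**Theorem 2 (Locking).** *Fix an MDP $\mathcal M$ and $\varepsilon>0$. There is a polynomial-time map from Boolean formulas $\Phi$ to MDPs $\mathcal M_\Phi$, with the same horizon as $\mathcal M$ and a bounded number of actions, such that:*

*(a) If $\Phi$ is satisfiable, every return law of any policy of $\mathcal M$ is the return law of a Markov policy of $\mathcal M_\Phi$.*

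*(b) If $\Phi$ is unsatisfiable, the return law of every Markov policy of $\mathcal M_\Phi$ is within $\varepsilon$ in total variation of the return law of a Markov policy of $\mathcal M$.*

*Proof Sketch.* **(I)** Run $\mathcal M$ and one use of the channel side by side at every step, and put the channel output into the next state. **(II)** A satisfying labeling lets a Markov policy pass the accumulated reward from each step to the next. **(III)** Otherwise, Lemma 2 lets us replace the outputs by independent noise, which is only private randomization. The full proof is in Appendix B. ∎

Theorem 2 does not mention a criterion. Applying it to an MDP in which memory is nearly as valuable as possible gives the main result.

**Theorem 3 (Exact Threshold).** *Let $\rho$ satisfy Assumption 1, and let $\varepsilon>0$.*

*(a) For every fixed $H$, error $\Gamma_H(\rho)+\varepsilon$ is achievable in polynomial time on MDPs of horizon $H$.*

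*(b) If $\varepsilon<\Gamma_H(\rho)$, achieving error $\Gamma_H(\rho)-\varepsilon$ on these MDPs is NP-hard.*

*(c) When the horizon is part of the input, an interval of length $\Gamma(\rho)+\varepsilon$ containing $\rho^{\rm Mar}(\mathcal M)$ can be computed in polynomial time. If $\varepsilon<\Gamma(\rho)$, computing one of length $\Gamma(\rho)-\varepsilon$ is NP-hard.*

Part (b) also constrains learning, because episodes can be simulated from the table. Suppose a randomized method used polynomial time and polynomially many episodes, and returned an efficiently executable Markov policy with this error with probability $2/3$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$, whatever the policy parameterization.

### 4.2 Approximability of Mean-Variance Optimization

For mean-variance, the order of the threshold does not depend on the horizon.

**Theorem 4.** *For all $\lambda>0$ and $H\ge2$,*

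$$\frac{\min\{\lambda,\lambda^2\}}{86}<\Gamma_H(J_\lambda)\le\min\Big\{\frac\lambda4,\frac{\lambda^2}5\Big\}.$$

*In particular, for each fixed $\lambda$, error $\min\{\lambda,\lambda^2\}/86$ is NP-hard already at horizon two.*

The upper bound uses the classical link between variance and exponential utility [Pratt, 1964; Howard and Matheson, 1972]. The new conclusion is that no efficient method improves on this surrogate by more than a constant factor in the worst case. Put

$$\varphi(x)=\frac{1-e^{-2\lambda x}}{2\lambda}.$$

Define the *killed MDP* as follows. Whenever $\mathcal M$ produces $(r,s')$, it pays $\varphi(r)$. It then moves to $s'$ with probability $e^{-2\lambda r}$, and otherwise idles with zero reward until the end. This needs at most $H$ extra states. Its returns lie in $[0,1]$, and one episode of it can be simulated from one episode of $\mathcal M$.

**Theorem 5 (Finite-Sample Guarantee).** *Take any learner that uses $N$ episodes and, with probability $1-\delta$, returns a Markov policy whose expected return is within $\varepsilon$ of optimal. Run it on the killed MDP if $\lambda\le1$, and on $\mathcal M$ otherwise. With probability $1-\delta$, its output satisfies*

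$$J_\lambda(\pi)\ge J_\lambda^{\rm all}(\mathcal M)-\tfrac14\min\{\lambda,\lambda^2\}-8\varepsilon .$$

Such learners are standard, with $N$ and running time polynomial in the numbers of states and actions, $H$, $1/\varepsilon$ and $1/\delta$. They include model-free ones [Kearns and Singh, 2002; Jin et al., 2018].

We next consider direct ascent on $J_\lambda$. Call a Markov policy a *stationary point* if no feasible change of its action probabilities increases $J_\lambda$ to first order. Call it *covering* if it visits every state with positive probability. Some such condition is needed even for expected return, since the gradient vanishes at unvisited states.

**Theorem 6 (Quality of Stationary Points).** *Let $0<\lambda\le1/4$.*

*(a) Every covering stationary point $\pi$ satisfies $J_\lambda(\pi)\ge J_\lambda^{\rm all}(\mathcal M)-8H\lambda^2$.*

*(b) For every $H\ge13$, some MDP of horizon $H$ has a covering strict local maximizer $\pi$ with*

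$$J_\lambda(\pi)\le J_\lambda^{\rm Mar}(\mathcal M)-\frac{\min\{1,H\lambda^2\}}{1536}.$$

By (1), the policy in (b), paired with its mean return, is also a strict local maximizer of the two-block objective behind MVP. When $\lambda$ is of order $H^{-1/2}$, it loses a constant, while Theorem 5 loses only $O(1/H+\varepsilon)$. The proofs are in Appendix C.

## 5 Case Study

By Theorem 2, one small example in which memory helps is enough to prove hardness. In each example below, the first step pays a random reward and leads to a single state with two actions.

### 5.1 Variance Constraints

**Corollary 1.** *Suppose the input MDP is promised to have a Markov policy with zero variance. A Markov policy with variance at most $1/16$ can be found in polynomial time, with the horizon part of the input. For every $\varepsilon\in(0,1/16)$, finding one with variance at most $1/16-\varepsilon$ is NP-hard at horizon two.*

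*Proof.* Let the first reward be uniform on $\{0,1/2\}$, and let the two actions pay $0$ and $1/2$. With memory, the return can be made identically $1/2$. Under a Markov policy, the two rewards are independent, so the variance is at least $1/16$. Variance is 2-Lipschitz, so Theorem 2 gives the hardness.

For the algorithm, let $c$ be the constant return of the promised policy. Solve $V(s)=\max_a\min_{(r,s')}(r+V(s'))$ with $V(s^*)=0$, where the minimum is over the support of $P(\cdot|s,a)$. The greedy policy maximizes the worst possible return, so its return lies in $[c,1]$. Exchanging maximum and minimum gives a Markov policy with return in $[0,c]$. One of these intervals has length at most $1/2$, so one of the two policies has variance at most $1/16$. ∎

### 5.2 Conditional Value at Risk

For $\alpha\in(0,1)$, the mean of the worst $\alpha$-fraction of returns is

$$\mathrm{CVaR}_\alpha=\max_b\{b-\alpha^{-1}\mathbb E(b-R)_+\}.$$

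This criterion is Lipschitz and convex in the law.

**Corollary 2.** *For $\mathrm{CVaR}_\alpha$, error $(1-\alpha)/8$ is NP-hard at horizon two.*

*Proof.* Let $q=\alpha/(2-\alpha)$ and $d=(1-q)/4$. The first reward is $0$ with probability $\alpha/2$ and $1/2$ otherwise. The safe action pays $d$. The risky action pays $0$ with probability $q$ and $1/2$ otherwise.

The worst $\alpha$-fraction consists of all episodes with first reward $0$ and the worst $q$-fraction of the rest. Both deterministic Markov policies therefore have value $1/4+d$, and by convexity no mixture does better. Playing risky after $0$ and safe after $1/2$ gives $1/4+3d/2$. Hence $\Gamma_2\ge d/2>(1-\alpha)/8$, and Theorem 3 applies. ∎

### 5.3 Expected Utility

**Corollary 3.** *Assume $\mathrm P\ne\mathrm{NP}$. Let $\rho=\mathbb E[u(R)]$, where $u\in C^2[0,1]$ and $u'>0$. Every constant error is achievable in polynomial time if and only if $u$ is affine or of the form $c_0+c_1e^{c_2x}$.*

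*Proof.* For these utilities, $u(w+\cdot)$ is a positive affine transform of $u$. Backward induction therefore gives an optimal Markov policy.

For any other $u$, the function $-u''/u'$ takes distinct values $b_1,b_2$ at rational points $x_1,x_2\in(0,1)$. Choose a rational $b$ strictly between them. For a fair sign $\xi$,

$$\mathbb E\,u(x_i+\xi d)-u(x_i-bd^2/2)=\tfrac12u'(x_i)(b-b_i)d^2+o(d^2).$$

For small rational $d>0$, these two differences have opposite signs. Let the first reward be uniform on $\{x_1-d,x_2-d\}$, and let the actions pay $d+\xi d$ and $d-bd^2/2$. The strictly better action depends on the first reward, so $\Gamma_2>0$. ∎

## 6 Conclusion

At every fixed horizon, the error forced on efficient Markov policy search equals the value of memory. For mean-variance, this error has order $\min\{\lambda,\lambda^2\}$. An exponential surrogate attains that order, while stationary points of the objective itself need not.

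Three questions remain open. First, when the horizon grows with the input, Theorem 3 gives the exact threshold only for estimating the optimal value. We do not know whether a policy meeting that threshold can always be found efficiently. Second, the exact constant in Theorem 4 is unknown. Third, it would be useful to identify structural conditions on the MDP under which the worst-case threshold can be beaten.

# Appendix

## A Analysis of Algorithm 1

We discard states that no policy can reach. For fixed parameters, the algorithms need only finitely many values of $\rho$, to fixed accuracy. These can be stored in a table, so no computability assumption on $\rho$ is needed.

### A.1 Proof of Lemma 1

(a) Let $P_K$ be the kernel of $\mathcal M_K$. Given a policy of $\mathcal M$, let $x(s,w,a)$ be the probability of visiting $s$ with accumulated rounded reward $w$ and then playing $a$. Then $x\ge0$, and

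$$\sum_a x(s,w,a)=P_0(s)\mathbf 1\{w=0\}\qquad(s\in\mathcal S_1),$$

$$\sum_{a'}x(s',w',a')=\sum_{s\in\mathcal S_h}\sum_{w,a}x(s,w,a)\,P_K(w'-w,s'|s,a)\qquad(s'\in\mathcal S_{h+1},\ h<H).$$

For $h=H$, the last right-hand side is the law $\mu_x(w')$ of the rounded return.

Conversely, given a nonnegative solution $x$, set $\pi(a|s,w)\propto x(s,w,a)$, choosing arbitrarily where the normalizer is zero. Induction on $h$ shows that this policy has occupancy probabilities $x$. Its return law is therefore $\mu_x$.

(b) Fix a finite $\eta$-net, in $W_1$, of the laws on $[0,1]$. The averages of $m=\lceil2/\eta\rceil$ point masses on $\{0,1/m,\dots,1\}$ form such a net, as one sees by rounding quantile functions. Store values $\tilde\rho$ within $L\eta$ of $\rho$ on the net.

For each net point $\mu$, minimize $W_1(\mu_x,\mu)$ over feasible $x$. This is a linear program of polynomial size, since $W_1$ is the $L^1$ distance between distribution functions. Among the net points whose minimum is at most $\eta$, choose one with the largest $\tilde\rho$. Call this value $z$, and let $\pi^*$ come from the corresponding minimizer.

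Rounding changes every return by at most $H/K\le\eta$. Applying (a) to an optimal policy gives $z\ge\rho^{\rm all}(\mathcal M)-3L\eta$. We also have

$$z-2L\eta\le\rho_{\mathcal M_K}(\pi^*)\le\rho^{\rm all}(\mathcal M)+L\eta,$$

where the second inequality holds because $\pi^*$ can be run in $\mathcal M$. Both claims follow. ∎

### A.2 Proof of Theorem 1

**(I) Size.** Let $n_h$ be the number of types in layer $h$, so $n_{H+1}=1$. A type in layer $h$ is a table with $(K+1)^2n_{h+1}$ entries, on a grid determined by $H$, $\eta$ and $n_{h+1}$. By backward induction, every $n_h$ is bounded in terms of $H$ and $\eta$.

Only finitely many MDPs $\widehat{\mathcal M}$ can therefore arise, up to renaming. Step 4 takes bounded time by searching a sufficiently fine grid of policies. The other steps take polynomial time.

**(II) The returns of $\widehat{\mathcal M}$ lie in $[0,1]$.** Take a possible trajectory of $\widehat{\mathcal M}$. Rounding adds nothing to a support, so some $s_1$ in the support of $P_0$ has its first type. For the same reason, if $s_h$ has its $h$-th type, its next reward and type can be produced from $s_h$ in $\mathcal M_K$. Its reward sequence is thus possible in $\mathcal M_K$. The definition of $\Gamma_H$ now gives

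$$\rho^{\rm Mar}(\widehat{\mathcal M})\ge\rho^{\rm all}(\widehat{\mathcal M})-\Gamma_H(\rho). \tag{3}$$

**(III) Lifting.** Any policy of $\widehat{\mathcal M}$ can be run in $\mathcal M_K$. Show it only types and rewards, and when it chooses $w$, draw $a\sim\pi^*(\cdot|s,w)$.

Conditionally on the entire past, the next reward and type have a law within $\eta/(H+1)$ of their law in $\widehat{\mathcal M}$. The same holds for the initial type. Coupling step by step, the two return laws differ by at most $\eta$ in total variation.

The policy that always sets $w$ equal to the accumulated reward lifts to $\pi^*$. Hence $\rho^{\rm all}(\widehat{\mathcal M})\ge\rho^{\rm all}(\mathcal M)-6L\eta$. By (3) and step 4,

$$\rho_{\widehat{\mathcal M}}(\hat\pi)\ge\rho^{\rm all}(\mathcal M)-\Gamma_H(\rho)-7L\eta .$$

The output is the lift of $\hat\pi$. Lifting costs at most $L\eta$, and restoring the original rewards costs at most another $L\eta$. ∎

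## B Proofs for General Risk Criteria

### B.1 Proof of Lemma 2

The edge $e$ is uniform and independent of $i$. Write $z=\phi_e(\ell_i)$ for the key in (2). The function $g$ is independent of $(a,j,z,v)$.

**(I) The action is nearly independent of $v$.** Fix $a_0\in\mathcal A$. Put $p(\mathbf u)=\Pr(a=a_0|\mathbf u)$ and $f_m(u)=\mathbb E[p\,|\,u_m=u]-\mathbb Ep$.

The variables $f_m(u_m)$ are the projections of $p-\mathbb Ep$ onto mutually orthogonal subspaces. Thus $\sum_m\mathbb Ef_m^2\le\mathrm{Var}(p)\le1$.

Given $(i,e)$, the other components of $\mathbf u$ keep their original product law. Therefore $\Pr(a=a_0|i,e)-\Pr(a=a_0)=f_i(u_i)$. Jensen's inequality yields

$$\mathbb E\big|\Pr(a=a_0|v)-\Pr(a=a_0)\big|\le\Big(\frac1t\sum_m\mathbb Ef_m^2\Big)^{1/2}\le t^{-1/2}. \tag{4}$$

**(II) The key is unpredictable from $v$.** Let $B(v)$ be a most likely value of $z$ given $v$. The labels are chosen before $i$ and $e$ are drawn, so

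$$\mathbb E\max_{z_0}\Pr(z=z_0|v)=\Pr(z=B(v))\le\mathbb E_u\max_\ell\Pr_{e=(u,v)}\big(\phi_e(\ell)=B(v)\big)\le\delta. \tag{5}$$

The last inequality holds because the maximizing labels define a labeling of $U$.

**(III) The last component is nearly uniform.** Let $\chi$ be a nontrivial character of $\mathbb Z_k$. Then

$$F_\chi:=\mathbb E\big[\mathbf 1\{a=a_0\}\chi(c)\,\big|\,v,g\big]=\sum_{z_0}\chi(g(z_0))\,b_{z_0}(v),$$

where $b_{z_0}(v)=\mathbb E[\mathbf 1\{a=a_0,z=z_0\}\chi(j)\,|\,v]$. In particular, $|b_{z_0}(v)|\le\Pr(z=z_0|v)$.

The variables $\chi(g(z_0))$ are independent, with mean zero and modulus one. By (5),

$$\mathbb E|F_\chi|^2=\mathbb E\sum_{z_0}|b_{z_0}(v)|^2\le\mathbb E\max_{z_0}\Pr(z=z_0|v)\le\delta. \tag{6}$$

Fourier inversion on $\mathbb Z_k$ gives

$$\sum_{c_0}\Big|\Pr(a=a_0,c=c_0|v,g)-\frac{\Pr(a=a_0)}k\Big|\le\big|\Pr(a=a_0|v)-\Pr(a=a_0)\big|+\sum_{\chi\ne1}|F_\chi| .$$

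Take expectations, apply (4) and (6), and sum over $a_0$. ∎

### B.2 Proof of Theorem 2

Choose $K$ so that all rewards of $\mathcal M$ are multiples of $1/K$. Put $k=K+1$ and $\mathcal A=\bigcup_s\mathcal A(s)$. Choose constants $t,\delta$ that make the bound in Lemma 2 at most $\varepsilon/H$. By Fact 1, map $\Phi$ to a Label Cover instance of value $1$ if $\Phi$ is satisfiable, and of value at most $\delta$ otherwise.

**(I) Construction.** A nonterminal state of $\mathcal M_\Phi$ is a triple $(s,o,\mathbf u)$, where $s$ is a state of $\mathcal M$, $o$ is a channel output, and $\mathbf u\in U^t$. Initially, $s\sim P_0$, $o\sim\nu$ and $\mathbf u$ are independent. Here and below, $\mathbf u$ is drawn as in Section 4.1.

An action is $(a,\ell_1,\dots,\ell_t,j)$ with $a\in\mathcal A(s)$. It has the following effect.

1. Draw $(r,s')\sim P(\cdot|s,a)$ and pay $r$. If $s'=s^*$, terminate.
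2. With independent randomness, run the channel on $(\mathbf u,\ell_1,\dots,\ell_t,j)$ to obtain $(v,g,c)$. Set $o'=(v,g,c+Kr)$.
3. Draw a fresh $\mathbf u'$ and move to $(s',o',\mathbf u')$.

Each state of $\mathcal M$ gives rise to $|V|\,k^{|\Sigma_V|+1}|U|^t$ states. There are at most $|\mathcal A||\Sigma_U|^tk$ actions. The transition table is rational and computable in polynomial time. Every trajectory projects to a trajectory of $\mathcal M$, so returns lie in $[0,1]$.

**(II) Satisfiable case.** Let $A,B$ satisfy every edge. By Lemma 1(a), any return law of $\mathcal M$ is produced by a reward-aware policy $\pi^*$. Define a Markov policy at the state $(s,(v,g,c),\mathbf u)$ as follows.

Set $j=0$ in the first layer and $j=c-g(B(v))\in\{0,\dots,K\}$ in later layers. Draw $a\sim\pi^*(\cdot|s,j/K)$, and use the labels $\ell_i=A(u_i)$ and the message $j$.

By (2), the message decoded at the next step is $j+Kr$ modulo $K+1$. Accumulated rewards never exceed $1$, so there is no wraparound. By induction, $j/K$ always equals the accumulated reward. The projected process is therefore exactly that of $\pi^*$.

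**(III) Unsatisfiable case.** Fix a Markov policy of $\mathcal M_\Phi$. Let $q(a|s,o)$ be the law of its first action component, averaged over $\mathbf u$.

Condition on all earlier steps and on the current pair $(s,o)$. The current $\mathbf u$ is fresh, so the policy is a sender in the sense of Lemma 2. The pair $(r,s')$ is drawn from $P(\cdot|s,a)$ with independent randomness, and shifting $c$ by $Kr$ preserves $\nu$. Hence the conditional law of $(a,r,s',o')$ is within $\varepsilon/H$ in total variation of

$$q(a|s,o)\,P(r,s'|s,a)\,\nu(o'). \tag{7}$$

Replace each of the $H$ steps by (7). This changes the return law by at most $\varepsilon$. In the resulting process, each $o$ is drawn from $\nu$ independently of the past and affects only the current action. Its return law is therefore that of the Markov policy $\bar\pi(a|s)=\mathbb E_{o\sim\nu}\,q(a|s,o)$ in $\mathcal M$. ∎

### B.3 Proof of Theorem 3

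Part (a) is Theorem 1 with $9L\eta\le\varepsilon$.

For (b), fix $\mathcal M$ of horizon $H$ with $\rho^{\rm all}(\mathcal M)>b+\Gamma_H-\varepsilon/3$, where $b=\rho^{\rm Mar}(\mathcal M)$. Apply Theorem 2 with accuracy $\varepsilon/(3L)$. Then

$$\rho^{\rm Mar}(\mathcal M_\Phi)\ \begin{cases}>b+\Gamma_H-\varepsilon/3&\text{if $\Phi$ is satisfiable},\\ \le b+\varepsilon/3&\text{otherwise.}\end{cases} \tag{8}$$

An algorithm with error $\Gamma_H-\varepsilon$ returns a policy of value above $b+2\varepsilon/3$ in the first case, and at most $b+\varepsilon/3$ in the second. Its return law is supported on a fixed grid and can be computed by forward recursion. Evaluating $\rho$ to accuracy $\varepsilon/10$ then decides satisfiability. For a randomized algorithm, or a policy given as a sampling program, estimate this law by simulation.

For (c), Lemma 1(b) runs in polynomial time even when $H$ is part of the input, and

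$$\rho^{\rm Mar}(\mathcal M)\in[\,z-\Gamma-3L\eta,\ z+3L\eta\,].$$

Take $\eta$ small and replace $\Gamma$ by a close rational upper bound. For hardness, choose $H$ with $\Gamma_H>\Gamma-\varepsilon/6$. The two cases of (8) are then more than $\Gamma-5\varepsilon/6$ apart, so an interval of length $\Gamma-\varepsilon$ distinguishes them. ∎

## C Proofs for Mean-Variance Optimization

### C.1 Proof of Theorems 4 and 5

Let $S(\pi)=\mathbb E_\pi\varphi(R)$. If $W_h$ is the reward collected before step $h$, telescoping gives $\varphi(R)=\sum_he^{-2\lambda W_h}\varphi(r_h)$. Thus $S(\pi)$ is the expected return of $\pi$ in the killed MDP. Its maximum $S^*$ over all policies is attained by a Markov policy.

**Lemma 3.** *Every policy satisfies $J_\lambda^{\rm all}(\mathcal M)-J_\lambda(\pi)\le\lambda^2/5+e^{2\lambda}(S^*-S(\pi))$.*

*Proof.* Let $\kappa(\theta)=\log\mathbb E_\pi e^{\theta R}$. By Taylor's theorem, for some $\theta\in[-2\lambda,0]$,

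$$\varphi^{-1}(S(\pi))=-\frac{\kappa(-2\lambda)}{2\lambda}=J_\lambda(\pi)+\frac23\lambda^2\kappa'''(\theta).$$

Here $\kappa'''(\theta)$ is the third central moment of a tilted law on $[0,1]$. If that law has mean $m$, then

$$|\kappa'''(\theta)|\le\max\{m,1-m\}\,m(1-m)\le4/27 .$$

Hence $|\varphi^{-1}(S(\pi))-J_\lambda(\pi)|\le\lambda^2/10$ for every policy. Apply this to $\pi$ and to a maximizer of $J_\lambda$. The claim follows because $\varphi^{-1}$ is increasing and $e^{2\lambda}$-Lipschitz on $\varphi([0,1])$. ∎

**Upper bounds.** Lemma 3 gives $\Gamma_H\le\lambda^2/5$. Since $e^2<8$, it also proves Theorem 5 for $\lambda\le1$.

Variances lie in $[0,1/4]$, so a policy within $\varepsilon$ of the best expected return is within $\lambda/4+\varepsilon$ of $J_\lambda^{\rm all}$. This gives $\Gamma_H\le\lambda/4$ and the remaining case of Theorem 5.

**Lower bound.** Let $d=\min\{\lambda,4\}/16$. The first reward is uniform on $\{0,1/2\}$. At the single second state, the risky action pays a reward uniform on $\{0,1/2\}$, and the safe action pays $1/4-d$.

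Always playing risky has value $1/2-\lambda/8$. Always playing safe has value $1/2-d-\lambda/16$, which is at least as large. By convexity in (1), the safe policy is the best Markov policy.

Now play risky after reward $0$ and safe after reward $1/2$. The mean is $1/2-d/2$, and the variance is $1/32+(1/2-d)^2/4$. The gain over the safe policy is

$$\frac d2-\frac\lambda{32}+\frac{\lambda d(1-d)}4 .$$

For $\lambda\le4$, this equals $\lambda^2(1-d)/64\ge3\lambda^2/256$. For $\lambda>4$, it equals $1/8+\lambda/64$. Both exceed $\min\{\lambda,\lambda^2\}/86$. The hardness claim follows from Theorem 3(b). ∎

### C.2 Proof of Theorem 6

Let $\pi$ be a covering Markov policy. Put $y=\mathbb E_\pi R$ and $u(x)=x-\lambda(x-y)^2$. For any policy $\pi'$,

$$J_\lambda(\pi')=\mathbb E_{\pi'}u(R)+\lambda(\mathbb E_{\pi'}R-y)^2 .$$

So $J_\lambda$ and $\mathbb E\,u(R)$ have the same derivatives at $\pi$.

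Fix a state $s$. Let $\bar w$ be the mean reward collected before $s$, given that $s$ is visited. Let $G$ be the future return from $s$ under $\pi$, and $G_a$ the future return when the first action is $a$. Past and future are independent given $s$. The derivative obtained by moving $\pi(\cdot|s)$ toward $a$ is therefore

$$\Pr\nolimits_\pi(s)\Big(\mathbb E[mG_a-\lambda G_a^2]-\mathbb E[mG-\lambda G^2]\Big),\qquad m=1+2\lambda(y-\bar w). \tag{9}$$

**Part (a).** Since $\lambda\le1/4$, we have $m\ge1/2$ and $|1/m-1|\le4\lambda$. Put $q(x)=x-\lambda x^2/m$. Stationarity and (9) give $\mathbb Eq(G_a)\le\mathbb Eq(G)$.

On $[0,1]$, we have $0\le\varphi(x)-x+\lambda x^2\le\frac23\lambda^2$. The oscillation of $\varphi-q$ there is thus at most $\frac{14}3\lambda^2$. Consequently,

$$\mathbb E\varphi(G_a)-\mathbb E\varphi(G)\le\tfrac{14}3\lambda^2 .$$

The left side is the advantage of action $a$ at $s$ in the killed MDP. Backward induction gives $S^*-S(\pi)\le\frac{14}3H\lambda^2$. Lemma 3 now bounds the loss by $\lambda^2/5+\frac{14}3e^{1/2}H\lambda^2\le8H\lambda^2$.

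**Part (b).** Put

$$n=\min\{\lfloor(H-1)/2\rfloor,\lfloor6/\lambda^2\rfloor\}\ge6,\qquad\Delta=\lambda^2/128 .$$

For $i=1,\dots,2n$, define

$$(w_i,v_i)=\begin{cases}(1/4,\,0)&i\text{ odd},\\(0,\,1/16)&i\text{ even},\end{cases}\qquad\mu_i=\frac14+\lfloor i/2\rfloor\Delta+\lambda v_i\in\Big[\frac14,\frac5{16}\Big].$$

The first step draws $i$ uniformly and pays $w_i$. The process then passes through private waiting states to a state $c_i$ in layer $i+1$. There the agent has two actions:

- *Exit* pays $\mu_i\pm\sqrt{v_i}$ with a fair sign, and then idles until the end.
- *Continue* pays nothing and moves to $c_{i+1}$. It is unavailable at $c_{2n}$.

All other states have a single action. Rewards are nonnegative, and returns are below $1$.

Let $\pi$ always exit. It is covering, and its mean is $y=1/8+\bar\mu$, where $\bar\mu=1/4+n\Delta/2+\lambda/32$. By (9), the derivative with respect to the probability of continuing at $c_i$ has the sign of

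$$(\mu_{i+1}-\mu_i)\,m_i-\lambda(v_{i+1}-v_i),\qquad m_i=1-\lambda(2w_i+\mu_i+\mu_{i+1}-2y). \tag{10}$$

Note that $|\mu_i+\mu_{i+1}-2\bar\mu|\le1/8$.

- For odd $i$, we have $m_i\le1-\lambda/8$ and $\mu_{i+1}-\mu_i=\frac\lambda{16}(1+\lambda/8)$. So (10) is at most $-\lambda^3/1024$.
- For even $i$, we have $m_i\ge1+\lambda/8$ and $\mu_{i+1}-\mu_i=-\lambda/16$. So (10) is at most $-\lambda^2/128$.

The objective is a polynomial in the continuation probabilities, and all its partial derivatives at zero are negative. Thus $\pi$ is a strict local maximizer.

It remains to bound its value. The exit lotteries contribute $1/32$ to the variance. The mean returns for odd and even $i$ differ by $1/4-\Delta-\lambda/16$. Therefore

$$\mathrm{Var}_\pi(R)\ge\frac1{32}+\frac14\Big(\frac14-\Delta-\frac\lambda{16}\Big)^2\ge\frac1{32}+\frac1{64}-\frac18\Big(\Delta+\frac\lambda{16}\Big),$$

which gives

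$$J_\lambda(\pi)\le\frac38+\frac{n\Delta}2-\frac\lambda{64}+\frac32\Delta .$$

The Markov policy that always continues to $c_{2n}$ has mean $3/8+n\Delta+\lambda/16$ and variance $1/64+1/16$. Its value is $3/8+n\Delta-\lambda/64$. It beats $\pi$ by at least

$$\frac{(n-3)\Delta}2\ge\frac{n\lambda^2}{512}\ge\frac{\min\{1,H\lambda^2\}}{1536}.\qquad∎$$
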